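# Left-Truncation Identifies the Cure Model under Dependent Residual Censoring: Estimation and Sharp Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cure model with left-truncated and right-censored data when dropout may depend on the failure time, on the cure status and on mismeasured covariates. The joint law of the failure time and the residual censoring time is left unspecified, and the pair is assumed independent of the truncation time. We show that delayed entry then identifies the survival function, and also the cure probability if entry continues past the cure threshold. No copula is needed, and follow-up may be arbitrarily short. We construct an explicit estimator with rate $\sqrt{\log n/n}$ and prove that it is locally minimax, including the constant. For the log cure probability, giving up independent censoring leaves the rate unchanged and multiplies the minimax risk by exactly $\sqrt\kappa/\arctan\sqrt\kappa$, where $\kappa$ is the ratio of the dropout hazard to the failure hazard at time zero. A weighted cumulative hazard is estimable at rate $n^{-1/2}$ if and only if its weight has half a Sobolev derivative. Adding an incident cohort makes the cure probability estimable at that rate.

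## 1. Introduction

### 1.1 Literature Review

This paper concerns prevalent cohorts in which some subjects are cured. Lu and Ying (2004) studied the transformation cure model under right-censoring, Chen et al. (2017) treated a cure model under left-truncation, and Chen (2018) combined left-truncation with covariate measurement error.

Chen (2018) assumes that failure and censoring are independent given the *true* covariate. That covariate is not observed, so censoring can be informative given the data actually collected. The simulation-extrapolation (SIMEX) theory of Chen (2018) and of Musta and Van Keilegom (2020) requires the true extrapolant, and it does not cover dropout that depends on the cure status. Conditionally independent censoring is also the working assumption in nonparametric analyses of truncated data (Qian and Betensky, 2014; Morenz et al., 2024).

In an incident cohort, some assumption of this kind is unavoidable (Tsiatis, 1975). Recent work replaces independence by a parametric copula. This has been done for left-truncated data (Deresa et al., 2022) and for cure models (Delhelle and Van Keilegom, 2024; Delhelle et al., 2026). Tedesco (2026) allows an unknown Archimedean copula given an excluded covariate. Shih et al. (2026) identify ratios of covariate effects without a copula.

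In the design of Chen (2018), failure is timed from onset while censoring is timed from recruitment, and the truncation time is the offset between the two clocks. We ask whether this offset makes independent censoring unnecessary, and at what statistical cost. We show that it does, and we compute the cost exactly.

The closest idea is due to Heckman and Honoré (1989, 1990): observed variables that move latent times or skills against each other can identify their joint law. Here the shifting variable also selects the sample, so every observable probability is divided by the unknown survival function. Late entrants also resemble the refreshment samples of Hirano et al. (2001). Our estimator uses the hazard gradient (Marshall, 1975). Our upper and lower bounds follow the duality between flows and potentials in electrical networks (Doyle and Snell, 1984). A logarithmic loss in recovering a surface from noisy slopes is familiar in optics (Fried, 1977). We have not found the identification result or the risk bounds below in the literature.

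### 1.2 Notation and Models

Let $\widetilde T\in(0,\infty]$ be the time from onset to failure. Cured subjects have $\widetilde T=\infty$, and the others fail by a finite time $\tau$. Let $A^*\in(0,a_1)$ be the time from onset to recruitment, let $C\in(0,\infty]$ be the time from recruitment to dropout, and let $X^*,Z^*$ be covariates.

A subject is recruited when $\widetilde T>A^*$, and we then write $(T,A,X,Z)$ for $(\widetilde T,A^*,X^*,Z^*)$. Follow-up lasts at most $c_0$, where $c_0>0$ is arbitrary. Put
$$V=\min(T-A,\,C,\,c_0),\qquad Y=A+V.$$
Let $\Delta=1$ if $V=T-A$ (failure), $\Delta=2$ if $V=C<T-A$ (dropout), and $\Delta=0$ otherwise.

The model of Chen (2018) is
$$P(\widetilde T>t\mid X^*=x,Z^*=z)=1-G(z^\top\gamma)F_\epsilon\{H(t)+x^\top\beta\},\qquad W=X+\eta, \tag{1}$$
for $0<t<\tau$. Here $G(x)=e^x/(1+e^x)$, $F_\epsilon$ is a known distribution function, and $H$ is unknown. We observe $W$ in place of $X$, and $\eta\sim N(0,\Sigma_\eta)$ is independent of all other variables.

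We replace independent censoring by
$$A^*\ \text{ is independent of }\ (\widetilde T,C,X^*)\ \text{ given }Z^*. \tag{2}$$
Thus the law of $C$ given $(\widetilde T,X^*,Z^*)$ is arbitrary, but does not change with the entry time. The usual design with mutually independent $A^*$, $C$ and $(\widetilde T,X^*,Z^*)$ is a special case. Unlike the conditions of Chen (2018), assumption (2) does not let entry depend on $X^*$ given $Z^*$.

We take $Z^*$ to have finitely many values. Except in statements about $(\gamma,\beta,H)$, we work within one stratum, do not impose (1), and take the data to be $n$ independent copies of $(A,V,\Delta)$. Define
$$\bar F(t,c)=P(\widetilde T>t,C>c),\quad \Phi=-\log\bar F,\quad S(t)=\bar F(t,0),\quad \Lambda(t)=\Phi(t,0).$$
The cure probability is $e^{-\Lambda(\tau)}$. Let $g$ be the density of the observed entry time $A$. The point $(Y,V)$ lies in the parallelogram
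$$D=\{(t,c):0\le c\le c_0,\ 0\le t-c\le a_1\},$$
whose side $c=0$ we call the *base*.

### 1.3 Organization of This Paper

Section 2 gives the estimator and the theorems. Section 3 evaluates the formulas numerically, and Section 4 discusses their scope. Conditions and proofs are in Appendices A and B.

## 2. Main Results

### 2.1 Estimation Procedure

Suppose that $\Phi$ is smooth and $a_1>\tau$. Given $A=a$, the cause-specific hazards of failure and dropout at time $c$ after entry are $h_1(a+c,c)$ and $h_2(a+c,c)$, where
$$(h_1,h_2)=(\partial_t\Phi,\partial_c\Phi). \tag{3}$$
This is derived in Appendix B.1. The unknown selection probability $S(a)$ cancels, and the two observable hazards form a gradient field.

Let $\mathbb H^1(D)$ denote the usual Sobolev space. Call $\psi\in\mathbb H^1(D)$ an *extension* of $w$ if its trace is $w$ on the base and zero on the other three sides. Put $J_\psi=(-\partial_c\psi,\partial_t\psi)$. Green's formula gives
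$$\int_D J_\psi\cdot\nabla\Phi=\oint_{\partial D}\psi\,d\Phi=\int_0^{a_1}w\,d\Lambda . \tag{4}$$
We estimate the left side, and then choose $w$ close to an indicator function.

**Stage 1: Stratification by entry time.** Divide $[0,a_1]$ into $\lceil n^{2/3}\rceil$ intervals $I_k$ of equal length $b$. For $j=1,2$, let
$$R_k(c)=\#\{i:A_i\in I_k,\ V_i\ge c\},\qquad N_{jk}(c)=\#\{i:A_i\in I_k,\ V_i\le c,\ \Delta_i=j\}.$$

**Stage 2: Estimation.** For a square-integrable field $J=(J_1,J_2)$ on $D$, define
$$\widehat L(J)=\sum_k\sum_{j=1}^2\int_0^{c_0}\Big\{\int_{I_k}J_j(a+c,c)\,da\Big\}\frac{dN_{jk}(c)}{R_k(c)} . \tag{5}$$
This is a weighted sum of Nelson–Aalen increments for failures and for dropouts.

**Stage 3: Choice of the extension.** Let $m\ge2$ be the order of smoothness in (C4), and put
$$\rho=n^{-1/(2m)},\qquad \ell_n=\log(1/\rho)=\frac{\log n}{2m}.$$
Fix a smooth function $K$ with $K=0$ on $(-\infty,0]$, $K=1$ on $[1,\infty)$, and $\int x^jK'(x)\,dx=0$ for $1\le j<m$. Let
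$$U(x,y)=\frac1\pi\int K'(z)\arg(x-z+iy)\,dz ,$$
which is the bounded harmonic extension of $1-K$ to $y>0$. Fix a smooth function $\chi$ that equals one near $[0,\tau]\times\{0\}$ and vanishes on the sides $c=c_0$ and $t-c=a_1$ of $D$. Choosing $\chi$ requires only an upper bound for $\tau$ that is smaller than $a_1$.

Set aside $\lceil n/\log n\rceil$ subjects as a pilot sample. Let $n_j(s)$ count those with $s\le A\le s+n^{-1/4}$, $V\le n^{-1/4}$ and $\Delta=j$. Put $\widehat\kappa(s)=\{1+n_2(s)\}/\{1+n_1(s)\}$, and define
$$\psi_\tau(t,c)=\chi(t,c)\,K(t/\rho)\left[1-\frac{\arctan\{\sqrt{\widehat\kappa(0)}\,c/t\}}{\arctan\sqrt{\widehat\kappa(0)}}\right],$$
$$\psi_s(t,c)=\psi_\tau(t,c)\,U\Big(\frac{t-s}{\rho},\frac{\sqrt{\widehat\kappa(s)}\,c}{\rho}\Big),\qquad 0<s<\tau .$$
For $0<s\le\tau$, let $\widehat\Lambda(s)$ be $\widehat L(J_{\psi_s})$, computed from the remaining subjects and projected onto $[1/n,n]$.

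**Stage 4: Estimation of $\gamma$.** Under (1), $z^\top\gamma=\log\{e^{\Lambda(\tau\mid z)}-1\}$. We therefore take
$$\widehat\gamma=\Big(\sum_z zz^\top\Big)^{-1}\sum_z z\log\{e^{\widehat\Lambda(\tau\mid z)}-1\}.$$
This estimator does not use $W$, $\Sigma_\eta$, $F_\epsilon$ or an extrapolant.

### 2.2 Theoretical Results

The first theorem requires no smoothness. The law of $(\widetilde T,C)$ may have atoms, and $C$ may even be a function of $\widetilde T$.

**Theorem 2.1.** *Under conditions (C1)–(C3) in Appendix A, the following hold for every $c_0>0$.*

1. *The law of $(A,V,\Delta)$ determines $S$ on $[0,a_1)$. It also determines $\bar F(t,c)$ for $0\le c<c_0$ and $0\le t-c<a_1$.*
2. *If $a_1>\tau$, the cure probability is identified. If $a_1<\tau$, it is not identified at any law with $P(\widetilde T=\infty,\ C<\tau-a_1)>0$.*
3. *If $a_1>\tau$ and (C6) holds, the law of $(A,V,\Delta,W,Z)$ determines $(\gamma,\beta,H)$.*

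Thus sufficiently late entry takes the place of the usual requirement of sufficiently long follow-up.

To state the risk bounds, put
$$\lambda(s)=h_1(s,0),\qquad \mu(s)=h_2(s,0),\qquad \kappa(s)=\mu(s)/\lambda(s)\quad(s<\tau).$$
Here $\lambda$ is the hazard of $\widetilde T$, and $\mu(s)$ is the dropout hazard just after entry at time $s$. Define
$$v(s)=\frac{\sqrt{\lambda(s)\mu(s)}}{\alpha(s)\,g(s)},\qquad \alpha(0)=\arctan\sqrt{\kappa(0)},\qquad \alpha(s)=\pi\quad(0<s\le\tau).$$
Since $\lambda$ is continuous and vanishes beyond $\tau$, we have $v(\tau)=0$. The density of subjects at risk at $(t,c)$ is $r(t,c)=g(t-c)\bar F(t,c)/S(t-c)$, and we set
$$\mathcal E(J)=\int_D\frac{h_1J_1^2+h_2J_2^2}{r}.$$

These quantities are evaluated at a fixed law $P_0$. Let $\mathcal N_\varepsilon$ be the set of laws that satisfy (C1)–(C4) and $\|\Phi-\Phi_0\|_{C^m(Q)}+\|g-g_0\|_\infty\le\varepsilon$, where $Q=[0,a_1+c_0]\times[0,c_0]$.

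**Theorem 2.2.** *Let $P_0$ satisfy (C1)–(C5), and let $s\in(0,\tau]$.*

1. *For distinct $s_1,\dots,s_p\in(0,\tau]$,*
$$\sqrt{n/\ell_n}\,\{\widehat\Lambda(s_l)-\Lambda(s_l)\}_{l\le p}\ \xrightarrow{d}\ \big\{\sqrt{v(0)}\,\xi_0+\sqrt{v(s_l)}\,\xi_l\big\}_{l\le p},$$
*where $\xi_0,\dots,\xi_p$ are independent standard normal variables. Under (C6), $\sqrt{n/\ell_n}(\widehat\gamma-\gamma)$ is asymptotically normal with mean zero.*

2. *The estimator satisfies*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac n{\ell_n}\sup_{\mathcal N_\varepsilon}E\{\widehat\Lambda(s)-\Lambda(s)\}^2\le v(0)+v(s).$$

3. *For every $\varepsilon>0$, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\frac n{\ell_n}\inf_{\widetilde\Lambda}\sup_{\mathcal N_\varepsilon}E\{\widetilde\Lambda-\Lambda(s)\}^2\ge v(0)+v(s).$$

4. *Suppose that $\widetilde T$ and $C$ are independent under $P_0$, and restrict $\mathcal N_\varepsilon$ to laws with this property. Then parts 2 and 3 hold at $s=\tau$, for a modified estimator, with the constant $\lambda(0)/g(0)$. Hence dropping independence multiplies the local minimax risk for the log cure probability by*
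$$\frac{\sqrt{\kappa(0)}}{\arctan\sqrt{\kappa(0)}}. \tag{6}$$

The logarithm under independence comes from the small risk set near time zero, where the integrability condition of Woodroofe (1985) fails. Dependent censoring enlarges that term by the factor (6) and adds an independent term at each time $s<\tau$. The next theorem describes when the logarithm disappears.

**Theorem 2.3.** *Let $P_0$ satisfy (C1)–(C5), and let $w\in L^2(\mathbb R)$ have compact support in $(0,\tau)$. Write $w\in\mathbb H^{1/2}$ if $\int|\omega||\widehat w(\omega)|^2d\omega<\infty$, where $\widehat w$ is the Fourier transform.*

1. *If $w\in\mathbb H^{1/2}$, then $w$ has an extension. For every extension $\psi$,*
$$\sqrt n\Big\{\widehat L(J_\psi)-\int w\,d\Lambda\Big\}\xrightarrow{d}N\{0,\mathcal E(J_\psi)\},$$
*and $\lim_{\varepsilon\downarrow0}\limsup_n n\sup_{\mathcal N_\varepsilon}E\{\widehat L(J_\psi)-\int w\,d\Lambda\}^2=\mathcal E(J_\psi)$.*

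2. *If $w\notin\mathbb H^{1/2}$, then $n\inf_{\widetilde L}\sup_{\mathcal N_\varepsilon}E(\widetilde L-\int w\,d\Lambda)^2\to\infty$ for every $\varepsilon>0$.*

3. *Suppose that we also observe an independent cohort of $n'$ subjects with $A=0$ and the same law of $(\widetilde T,C)$, where $n'/n\to\nu\in(0,\infty)$. Let $N$ count its failures and dropouts together, and let $R$ be its number at risk. Then*
$$\check\Lambda=\widehat L(J_\chi)+\int_0^{c_0}\chi(c,c)\frac{dN(c)}{R(c)}$$
*satisfies $\sqrt n\{\check\Lambda-\Lambda(\tau)\}\xrightarrow{d}N(0,\sigma^2)$, where*
$$\sigma^2=\mathcal E(J_\chi)+\frac1\nu\int_0^{c_0}\chi(c,c)^2\frac{(h_1+h_2)(c,c)}{\bar F(c,c)}\,dc .$$
*Under (C6), with such a cohort in every stratum, Stage 4 gives a $\sqrt n$-consistent and asymptotically normal estimator of $\gamma$.*

In part 3, neither cohort suffices alone. The incident cohort does not identify the cure probability, and the prevalent cohort is subject to Theorem 2.2(3).

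## 3. Numerical Study

### 3.1 Setup

The figures in this section are evaluations of population formulas, not simulation results. Take $\tau=c_0=1$, let $A^*$ be uniform on $(0,3/2)$, and let
$$\bar F(t,c)=\tfrac12e^{-3c}+\tfrac12(1-t)_+^3e^{-c}.$$
Half of the subjects are cured, and they drop out three times as fast as the others. Conditions (C1)–(C5) hold with $m=2$.

### 3.2 Results

The usual product-limit estimator for truncated data targets the hazard
$$\frac{\int rh_1\,dc}{\int r\,dc}=\frac{3(1-t)^2}{(1-t)^3+(1+e^{-t}+e^{-2t})/3},\qquad 0<t<1 .$$
Its integral is about $0.854$, which gives a cure probability of about $0.43$ in place of $0.50$. The proposed estimator is consistent. Here $\lambda(0)=3/2$, $\mu(0)=2$ and $g(0)=8/7$, so $v(0)\approx1.77$.

Table 1 gives the factor (6). With $\kappa=\kappa(0)$, this factor equals $1/\int_0^1(1+\kappa y^2)^{-1}dy$, so Jensen's inequality bounds it by $1+\kappa/3$. It equals $4/\pi$ when the two initial hazards agree.

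**Table 1.** Minimax cost of not assuming independent censoring.

| $\kappa(0)$ | 0.1 | 0.25 | 0.5 | 1 | 3 | 10 |
|---|---|---|---|---|---|---|
| Risk ratio | 1.03 | 1.08 | 1.15 | 1.27 | 1.65 | 2.50 |

The neglected terms in the risk are smaller only by a logarithmic factor, so these ratios may be rough in moderate samples.

## 4. Discussion

Under (2), left-truncation removes the need for independent censoring. It also removes the need for a measurement error correction when estimating $\gamma$.

Assumption (2) is a real restriction. It allows dropout to be driven by time on study and by any fixed trait of the subject, including the failure time. It excludes, for example, dropout that occurs a fixed time before failure. It has testable consequences: by Theorem 2.3(1) with $w=0$, the statistic $\sqrt n\,\widehat L(J_\psi)$ is asymptotically normal with mean zero for every $\psi$ that vanishes on $\partial D$.

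We prove identification of $\beta$ and $H$ but give no rates for them. Our lower bounds concern the data $(A,V,\Delta)$ in one stratum, and methods that use $W$ and the latency model in (1) may do better. Continuous $Z$ and adaptation to unknown $m$ are not treated.

## Appendix A. Regularity Conditions

Conditions (C2)–(C5) are imposed within each stratum.

- **(C1)** The recruited subjects are independent and identically distributed, $Z^*$ has finitely many values, and (2) holds.
- **(C2)** $P(\widetilde T>0,C>0)=1$, $P(\tau<\widetilde T<\infty)=0$ and $P(\widetilde T=\infty)>0$.
- **(C3)** $A^*$ has a density that is positive on $(0,a_1)$ and zero elsewhere.
- **(C4)** $a_1>\tau$. The density $g$ has a continuous positive version on $[0,a_1]$. Moreover, $\bar F>0$ on $Q$ and $\Phi\in C^m(Q)$ for a given integer $m\ge2$.
- **(C5)** The joint density $f=\partial_t\partial_c\bar F$ satisfies $f(t,0)>0$ for $0\le t<\tau$.
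- **(C6)** Model (1) holds with $\Sigma_\eta$ known. The function $F_\epsilon$ is continuous and strictly increasing on $\mathbb R$, and $H$ is an increasing bijection from $(0,\tau)$ to $\mathbb R$. The values of $Z^*$ span the space of $\gamma$, and $X^*$ is not concentrated on a hyperplane.

If entry times extend beyond $a_1$, the later entrants can be discarded. Condition (C5) implies that $\lambda$ and $\mu$ are positive on $[0,\tau)$, because
$$-\partial_t\bar F(t,0)\ge\int_0^{c_0}f(t,c)\,dc,\qquad -\partial_c\bar F(t,0)\ge\int_t^\tau f(s,0)\,ds .$$

## Appendix B. Proofs

### B.1 Proof of Theorem 2.1

**Part (1).** By (2), the law of $(T,C)$ given $A=a$ is that of $(\widetilde T,C)$ given $\widetilde T>a$. Hence
$$P(V>c\mid A=a)=\bar F(a+c,c)/S(a),\qquad 0\le c<c_0 . \tag{B.1}$$
For bounded measurable $\phi$, Fubini's theorem and the substitution $c=\widetilde T-a$ give
$$E\{\phi(Y,V)I(\Delta=1)\}=\int_0^{c_0}\!\int_{(c,c+a_1)}\phi(t,c)\frac{g(t-c)}{S(t-c)}\,P(\widetilde T\in dt,\ C\ge c)\,dc . \tag{B.2}$$
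For all but countably many $c$, the measure $P(\widetilde T\in dt,C\ge c)$ equals the Stieltjes measure $-\bar F(dt,c)$.

Suppose that a second law, marked by $\circ$, produces the same observed law. Put $\varrho=S^\circ/S$. This function is right-continuous and of bounded variation, and $\varrho(0)=1$. By (B.1) and right-continuity, for each $c<c_0$,
$$\bar F^\circ(t,c)=\varrho(t-c)\bar F(t,c),\qquad c\le t<c+a_1 . \tag{B.3}$$
By (B.2) and the positivity of $g$, for almost every $c<c_0$,
$$\bar F^\circ(dt,c)=\varrho(t-c)\bar F(dt,c)\quad\text{on }(c,c+a_1). \tag{B.4}$$

Apply the product rule $d(xy)=x\,dy+y_-\,dx$ to (B.3), and subtract (B.4). This gives
$$\bar F\{(a+c)-,c\}\,\varrho(da)=0\quad\text{on }(0,a_1).$$
For small $c$, the first factor is at least $P(\widetilde T=\infty,C>c)>0$. Thus $\varrho\equiv1$ on $[0,a_1)$, and (B.3) proves the claim.

Under (C4), the same formulas yield (3). Given $A=a$, (B.2) shows that failure has subdensity $-\partial_t\bar F(a+c,c)/S(a)$. By (B.1), $V$ has density $-(\partial_t+\partial_c)\bar F(a+c,c)/S(a)$ on $(0,c_0)$. The difference is the subdensity of dropout. Dividing both subdensities by (B.1) gives (3).

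**Part (2).** If $a_1>\tau$, the cure probability $S(\tau)$ is determined by part (1).

Let $a_1<\tau$. On the event $\{\widetilde T=\infty,\ C<\tau-a_1\}$, toss an independent fair coin and, on heads, replace $\widetilde T$ by $\tau$. Conditions (C1)–(C3) still hold, and the cure probability decreases. Every modified subject is still recruited, and still has $C<\tau-a_1<T-A$. The observed data are therefore unchanged.

**Part (3).** Part (2) determines $G(z^\top\gamma)$ for each $z$, and hence $\gamma$.

Fix a stratum, and let $P^*$ be the law of $X^*$ in it. The characteristic function of $\eta$ is known and has no zeros, so the law of $(A,W)$ determines that of $(A,X)$. By (2), the latter is
$$\{g(a)/S(a)\}\,S(a\mid x)\,P^*(dx)\,da,$$
where $S(a\mid x)$ is the conditional survival function in (1). Since $g$ and $S$ are identified, so is the measure $S(a\mid x)P^*(dx)$ for almost every $a$. Letting $a\downarrow0$ identifies $P^*$, and hence $S(a\mid x)$ for $P^*$-almost every $x$.

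Two parameter values with the same observed law therefore satisfy $H(a)-H^\circ(a)=X^{*\top}(\beta^\circ-\beta)$ almost surely, for almost every $a<\tau$. Condition (C6) gives $\beta^\circ=\beta$, and continuity gives $H^\circ=H$. $\square$

### B.2 Two Lemmas

Write $P_n\to P_0$ if $P_n\in\mathcal N_{\varepsilon_n}$ for some $\varepsilon_n\to0$. By a diagonal argument, a risk bound along every such sequence implies the corresponding bound for $\lim_{\varepsilon\downarrow0}\limsup_n\sup_{\mathcal N_\varepsilon}$.

For a field $J$, put $\bar J_{jk}(c)=b^{-1}\int_{I_k}J_j(a+c,c)\,da$. Let $\bar J$ be the field whose components at $(a+c,c)$ are $\bar J_{jk}(c)$ for $a\in I_k$.

**Lemma B.1.** *Let $P_n\to P_0$, and let $J=J^{(n)}$ be nonrandom fields that are bounded in $L^2(D)$. Put $e_n=\widehat L(J)-\int_DJ\cdot\nabla\Phi_n$. Then, under $P_n$:*

*(a) $nE(e_n^2)=\mathcal E(\bar J)+o(1)\le\mathcal E(J)+o(1)$.*

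*(b) Suppose also that $\|\bar J-J\|_2\to0$, that $\mathcal E(J)\to\sigma^2$, and that $\int_D|\bar J|^2I(|\bar J|>\varepsilon\sqrt n)\to0$ for every $\varepsilon>0$. Then $\sqrt n\,e_n\xrightarrow{d}N(0,\sigma^2)$.*

*Proof.* Use the filtration, indexed by $c$, that is generated by all entry times and all events up to time $c$ after entry. By (3), $N_{jk}$ has intensity $R_k(c)\widetilde h_{jk}(c)$. Here $\widetilde h_{jk}(c)$ is the average of $h_{j,n}(A_i+c,c)$ over the subjects counted in $R_k(c)$, and is zero if there are none.

Thus $\widehat L(J)=B_n+M_n$, where $M_n$ is the terminal value of a square-integrable martingale and
$$B_n=\sum_{j,k}\int_0^{c_0}b\bar J_{jk}\widetilde h_{jk}\,dc,\qquad \langle M_n\rangle=\sum_{j,k}\int_0^{c_0}\frac{b^2\bar J_{jk}^2\widetilde h_{jk}}{R_k}I(R_k>0)\,dc .$$

The variable $R_k(c)$ is binomial with mean $n\int_{I_k}r_n(a+c,c)\,da\asymp nb\asymp n^{1/3}$. This mean is Lipschitz in $c$ with constant $O(nb)$. Apply Bernstein's inequality at $n+1$ equally spaced values of $c$, and use the monotonicity of $R_k$ between them. It follows that the event
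$$\Omega_n=\Big\{\sup_{k,c}|R_k(c)-ER_k(c)|\le(nb)^{3/4}\Big\}$$
fails with probability smaller than any power of $1/n$.

On $\Omega_n$, uniformly in $k$, $a\in I_k$ and $c$,
$$R_k(c)=nb\,r(a+c,c)\{1+o(1)\},\qquad \widetilde h_{jk}(c)=h_{j,n}(a+c,c)+O(b).$$
The second relation uses the boundedness of $\Phi_n$ in $C^2(Q)$. Hence, on $\Omega_n$,
$$B_n-\int_DJ\cdot\nabla\Phi_n=O(b)=o(n^{-1/2}),\qquad n\langle M_n\rangle=\mathcal E(\bar J)+o(1).$$
Off $\Omega_n$, both $B_n$ and $\langle M_n\rangle$ are $O(1)$. This proves the equality in (a). The inequality follows from Jensen's inequality on each $I_k$ and the uniform continuity of $h_j/r$.

On $\Omega_n$, the integrands of $\sqrt nM_n$ are $O(|\bar J_{jk}|/\sqrt n)$. The last hypothesis in (b) therefore gives the Lindeberg condition. Rebolledo's martingale central limit theorem (Andersen et al., 1993, Theorem II.5.1), applied at the time $c_0$, proves (b). $\square$

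For the second lemma, fix $t_1<\tau$. By (C5), there is $c_1\in(0,c_0)$ such that $f$, $h_1$ and $h_2$ are positive on $Q_1=[0,t_1]\times[0,c_1]$. With the convention $0/0=0$, put
$$\mathcal I(u)=\int_D r\Big\{\frac{(\partial_tu)^2}{h_1}+\frac{(\partial_cu)^2}{h_2}\Big\}.$$

**Lemma B.2.** *Let $u=u_n$ be smooth functions on $[0,\infty)^2$ that vanish outside $Q_1$. Let $\delta_n>0$ satisfy $\delta_n\|u\|_{C^m}\to0$. Let $L$ be a linear functional of $\Phi$ that vanishes on constants. Then, for every $\varepsilon>0$ and all large $n$,*
$$\inf_{\widetilde L}\sup_{\mathcal N_\varepsilon}E\{\widetilde L-L(\Phi)\}^2\ge\frac{L(u)^2}{\{1+o(1)\}\,n\,\mathcal I(u)+\pi^2\delta_n^{-2}} .$$
*If $\widetilde T$ and $C$ are independent under $P_0$, the same bound holds in the independent submodel for functions $u(t)$ that vanish for $t\ge t_1$.*

*Proof.* For $|\vartheta|\le\delta_n$, put $\Gamma=\bar F_0(e^{-\vartheta u}-1)$. This function is $C^2$ on the quadrant and vanishes outside $Q_1$, and $\|\Gamma\|_{C^2}\to0$. Therefore $\bar F_0+\Gamma$ is the joint survival function of the measure obtained by adding $\partial_t\partial_c\Gamma\,dt\,dc$ to the law of $(\widetilde T,C)$.

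This measure is nonnegative for large $n$, since $f$ is bounded below on $Q_1$. Its total mass is $e^{-\vartheta u(0,0)}$. After normalization it satisfies (C2) and has
$$\Phi_\vartheta=\Phi_0+\vartheta\{u-u(0,0)\}.$$
Give $A^*$ the density proportional to $g_0/S_\vartheta$, so that $A$ keeps the density $g_0$. The resulting law lies in $\mathcal N_\varepsilon$ for large $n$.

In the independent submodel, use the same formula for $\Phi_\vartheta$. It preserves independence, and it defines a valid law because $\lambda+\vartheta u'\ge0$.

In both cases the cause-specific hazards are $h_1+\vartheta\partial_tu$ and $h_2+\vartheta\partial_cu$. The score of one observation is the sum, over the two causes, of the integrals of $\partial_\vartheta\log h_{j,\vartheta}$ against the corresponding counting process martingales. The Fisher information is therefore $\{1+o(1)\}\mathcal I(u)$, uniformly in $|\vartheta|\le\delta_n$.

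The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\vartheta$ below by the reciprocal of the sum of the average sample information and the prior information. The prior $\delta_n^{-1}\cos^2\{\pi\vartheta/(2\delta_n)\}$ on $[-\delta_n,\delta_n]$ has information $\pi^2/\delta_n^2$. Since $L(\Phi_\vartheta)=L(\Phi_0)+\vartheta L(u)$, the bound follows. $\square$

### B.3 Proof of Theorem 2.2

**Parts (1) and (2).** Let $P_n\to P_0$.

*The pilot sample.* For fixed $s\in[0,\tau)$, the count $n_j(s)$ is binomial with mean $\{1+o(1)\}g(s)h_j(s,0)\sqrt n/\log n$. By Bernstein's inequality, $|\widehat\kappa(s)-\kappa(s)|$ is below a deterministic null sequence, except with probability smaller than any power of $1/n$. Since $\widehat\Lambda\le n$, the exceptional event does not affect the limiting risk.

For large $n$, projection onto $[1/n,n]$ cannot increase the error. It also does not affect the limit law of a consistent estimator of $\Lambda(s)>0$. Conditioning on the pilot sample, we may therefore omit the projection and treat each $\widehat\kappa(s)$ as a deterministic sequence tending to $\kappa(s)$. The remaining sample has size $n\{1+o(1)\}$.

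*The bias.* Each $\psi_s$ vanishes on the three sides of $D$ other than the base. For $s<\tau$ and large $n$, its trace on the base is $K(t/\rho)-K\{(t-s)/\rho\}$. By (4), Taylor's formula and the moment conditions on $K'$,
$$\int_DJ_{\psi_s}\cdot\nabla\Phi_n=\int K'(x)\{\Lambda_n(s+\rho x)-\Lambda_n(\rho x)\}\,dx=\Lambda_n(s)+O(\rho^m).$$
For $s=\tau$, the trace is $K(t/\rho)$ on $[0,\tau]$, and $\Lambda_n$ is constant beyond $\tau$. The integral then equals $\Lambda_n(\tau)-\int K'(x)\Lambda_n(\rho x)\,dx$, which is $\Lambda_n(\tau)+O(\rho^m)$. In both cases the bias is $O(n^{-1/2})=o(\sqrt{\ell_n/n})$.

*The variance.* Fix real numbers $x_1,\dots,x_p$, and put $\psi=\sum_lx_l\psi_{s_l}$. Call $(0,0)$ and the points $(s_l,0)$ with $s_l<\tau$ the *marked points*. Let $d$ be the distance to the nearest marked point.

Because $K'$ is smooth with compact support, $U$ is smooth up to the line $y=0$. For $x^2+y^2\ge4$, differentiation under the integral gives
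$$\nabla U=\frac{(-y,x)}{\pi(x^2+y^2)}+O\Big(\frac1{x^2+y^2}\Big),\qquad \nabla^2U=O\Big(\frac1{x^2+y^2}\Big). \tag{B.5}$$
Since $K$ vanishes to infinite order at zero and $c\le t$ on $D$, it follows that
$$|\nabla\psi|=O\{(\rho+d)^{-1}\},\qquad |\nabla^2\psi|=O\{(\rho+d)^{-2}\}. \tag{B.6}$$
The regions $d\le2\rho$ and $d\ge\varepsilon'$ contribute $O(1)$ to $\mathcal E(J_\psi)$, for any fixed $\varepsilon'>0$. The weights $h_j/r$ are continuous. To find the limit of $\mathcal E(J_\psi)/\ell_n$, we may thus freeze the weights at each marked point, letting $n\to\infty$ and then $\varepsilon'\downarrow0$.

Near the origin, each factor $U$ equals $1+O(c)$ and has bounded gradient in $(t,c)$. Put $\Theta(y)=1-\arctan\{\sqrt{\kappa(0)}\,y\}/\alpha(0)$. For $\rho\le t\le\varepsilon'$,
$$\nabla\psi=\Big(\sum_lx_l\Big)\nabla\{\Theta(c/t)\}+o(1/t)+O(1).$$
With $y=c/t$, the contribution of this region is $(\sum_lx_l)^2$ times
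$$\frac1{g(0)}\int_\rho^{\varepsilon'}\frac{dt}t\int_0^1\{\lambda(0)+\mu(0)y^2\}\Theta'(y)^2dy=v(0)\,\ell_n+O(1),$$
up to $o(\ell_n)$. Indeed, the inner integral equals
$$\frac{\lambda(0)\kappa(0)}{\alpha(0)^2}\int_0^1\frac{dy}{1+\kappa(0)y^2}=\frac{\sqrt{\lambda(0)\mu(0)}}{\alpha(0)} .$$

Near $(s,0)$ with $s=s_l<\tau$, we have $\psi_\tau=1+O(c)$ with bounded gradient, and the other $\psi_{s_{l'}}$ have bounded gradients. Substitute $x=(t-s)/\rho$ and $y=\sqrt{\widehat\kappa(s)}\,c/\rho$. By (B.5), the contribution is
$$x_l^2\,\frac{\sqrt{\lambda(s)\mu(s)}}{g(s)}\int_{\{y>0,\ x^2+y^2\le\rho^{-2}\}}|\nabla U|^2+o(\ell_n)=x_l^2\,v(s)\,\ell_n+o(\ell_n).$$
Consequently,
$$\mathcal E(J_\psi)/\ell_n\to v(0)\Big(\sum_lx_l\Big)^2+\sum_lx_l^2v(s_l). \tag{B.7}$$

*Conclusion.* By (B.6) and $\rho\ge n^{-1/4}$,
$$\|J_\psi\|_2^2=O(\ell_n),\qquad \|J_\psi\|_\infty=O(n^{1/4}),\qquad \|J_\psi-\bar J_\psi\|_\infty=O(b\rho^{-2})=O(n^{-1/6}).$$
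Both parts of Lemma B.1 therefore apply to $J_\psi/\sqrt{\ell_n}$. Lemma B.1(a), the bias bound and (B.7) prove part (2). Lemma B.1(b) and the Cramér–Wold device prove the joint limit in part (1). Given their sizes, the strata are independent, so the delta method gives the statement about $\widehat\gamma$.

**Part (3).** Let $\varphi$ be smooth, equal to zero on a neighbourhood of $(-\infty,0]$, and equal to one on $[1,\infty)$. The number $q=\int\varphi'^2$ can be made arbitrarily close to one. For $a\in[0,\tau)$, put
$$u_a=\varphi(-\ell_n^{-1}\log d_a),\qquad d_a=\{(t-a)^2+\kappa(a)c^2\}^{1/2}.$$
Then $u_a=1$ where $d_a\le\rho$, and the support of $u_a$ shrinks to $(a,0)$. Moreover,
$$\|u_a\|_{C^m}=O(\rho^{-m}/\ell_n)=O(\sqrt n/\ell_n).$$

In the coordinates $(t-a,\sqrt{\kappa(a)}\,c)$, the part of $D$ near $(a,0)$ is a sector of angle $\alpha(a)$. Polar coordinates give
$$\mathcal I(u_a)=\{1+o(1)\}\frac{g(a)\alpha(a)}{\sqrt{\lambda(a)\mu(a)}}\cdot\frac q{\ell_n}=\frac{q+o(1)}{v(a)\ell_n}.$$

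Take $u=v(s)u_s-v(0)u_0$, omitting the first term if $s=\tau$. Take $L(\Phi)=\Phi(s,0)-\Phi(0,0)$, which is $\Lambda(s)$. For large $n$, the two supports are disjoint and lie in a fixed rectangle $Q_1$. Hence
$$L(u)=v(0)+v(s),\qquad \mathcal I(u)=\{q+o(1)\}\{v(0)+v(s)\}/\ell_n .$$
Let $\delta_n=\ell_n^{3/4}/\sqrt n$. Then $\delta_n\|u\|_{C^m}=O(\ell_n^{-1/4})$ and $\delta_n^{-2}=o(n/\ell_n)$. Lemma B.2 bounds the lower limit in part (3) below by $\{v(0)+v(s)\}/q$. Let $q\downarrow1$.

**Part (4).** For the upper bound, take $\psi=\chi\,K(t/\rho)(1-c/t)$ and $J=(-\partial_c\psi,0)$, and use the estimator $\widehat L(J)$. Under independence, $h_{1,n}(t,c)=\lambda_n(t)$. Integrating first in $c$ gives
$$\int_DJ\cdot\nabla\Phi_n=\int_0^\tau K(t/\rho)\,d\Lambda_n(t)=\Lambda_n(\tau)+O(n^{-1/2}).$$
Near the origin, $J_1=K(t/\rho)/t$, and elsewhere $J_1$ is bounded. Thus $\|J\|_2^2=O(\ell_n)$ and $\mathcal E(J)/\ell_n\to\lambda(0)/g(0)$. Lemma B.1(a) gives the upper bound.

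For the lower bound, take $u(t)=-\varphi(-\ell_n^{-1}\log t)$ and the same $\delta_n$. Then $L(u)=1$ for large $n$, and
$$\mathcal I(u)=\{1+o(1)\}\frac{g(0)}{\lambda(0)}\int t\,u'(t)^2dt=\{q+o(1)\}\frac{g(0)}{\lambda(0)\ell_n}.$$
Apply the last statement of Lemma B.2, and let $q\downarrow1$. Finally, dividing $v(0)$ by $\lambda(0)/g(0)$ gives (6). $\square$

### B.4 Proof of Theorem 2.3

Put $\|y\|_{1/2}^2=\int(1+\omega^2)^{1/2}|\widehat y(\omega)|^2d\omega$. Let $\mathsf Ey$ be the function on the upper half-plane whose Fourier transform in $t$ is $\widehat y(\omega)\exp\{-c(1+\omega^2)^{1/2}\}$. Its trace is $y$. By Plancherel's theorem, its $\mathbb H^1$ norm is at most a constant times $\|y\|_{1/2}$.

Choose $t_1<\tau$ beyond the support of $w$. Let $\zeta$ be a smooth function that equals one near $\operatorname{supp}(w)\times\{0\}$. Choose it to vanish outside $Q_1$ and near the three sides of $D$ other than the base.

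**Part (1).** The function $\zeta\,\mathsf Ew$ is an extension of $w$. For any extension $\psi$, the field $J=J_\psi$ is a fixed element of $L^2(D)$. The map $J\mapsto\bar J$ is a contraction in $L^2$, and $\bar J\to J$ when $J$ is continuous. By density, $\bar J\to J$ in $L^2$ for every $J$. In particular, $|\bar J|^2$ is uniformly integrable. Lemma B.1 and (4) give both claims.

**Part (2).** Since $w\in L^2\setminus\mathbb H^{1/2}$, we have $\int\omega^2(1+\omega^2)^{-1/2}|\widehat w|^2d\omega=\infty$. By duality, $|\int wy'|$ is unbounded over real Schwartz functions $y$ with $\|y\|_{1/2}\le1$.

For such $y$, the function $u=\zeta\,\mathsf Ey$ is smooth, and $\mathcal I(u)$ is bounded by a constant that does not depend on $y$. The functional $L(\Phi)=\int w(t)\,\partial_t\Phi(t,0)\,dt$ satisfies $L(u)=\int wy'$. Lemma B.2 with $\delta_n=n^{-1/4}$ gives
$$\liminf_{n\to\infty}\,n\inf_{\widetilde L}\sup_{\mathcal N_\varepsilon}E\Big(\widetilde L-\int w\,d\Lambda\Big)^2\ge\frac{(\int wy')^2}{\mathcal I(u)} .$$
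The right side can be made arbitrarily large.

**Part (3).** The function $\chi$ does not vanish on the side $t=c$, so Green's formula has one more term:
$$\int_DJ_\chi\cdot\nabla\Phi=\Lambda(\tau)-\int_0^{c_0}\chi(c,c)\,(h_1+h_2)(c,c)\,dc .$$
By Lemma B.1, $\widehat L(J_\chi)$ is an asymptotically normal estimator of the left side, with asymptotic variance $\mathcal E(J_\chi)/n$.

In the incident cohort, $\min(\widetilde T,C)$ has survival function $\bar F(c,c)$, which is positive on $[0,c_0]$, and hazard $(h_1+h_2)(c,c)$. The weighted Nelson–Aalen integral in $\check\Lambda$ is therefore an asymptotically normal estimator of the last integral above (Andersen et al., 1993, Section IV.1). Its asymptotic variance is the second term of $\sigma^2$, divided by $n$. The two cohorts are independent, which proves the limit. The statement about $\gamma$ follows from the delta method. $\square$
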